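# The Cost of Reduction in Relational Evidence Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relational evidence logics of Baltag and Occhipinti Liberman, reduction axioms turn dynamic formulas into static ones. We determine how long the shortest static equivalent of a formula of length $n$ can be, counting each variable as one symbol. The answer is $2^{\Theta(n^2)}$ for evidence addition under the intersection rule and for prioritized addition under the lexicographic rule. For evidence upgrade under the intersection rule it is $2^{\Theta(n^2/\log n)}$. The lower bounds use an unbounded supply of variables, hold on finite models, and need no complexity-theoretic assumption.

*Relational evidence logics* were introduced by Baltag and Occhipinti Liberman [4], building on the neighborhood logics of [3,6]. An agent holds a family of plausibility orders, merges them with an aggregator, and revises them by actions whose inputs are described by programs. Completeness for these actions is proved in [4] through reduction axioms. The axioms are long, above all those for upgrade, and no bound is given on the result of applying them repeatedly. We ask how short the best possible reduction is. The closest earlier work falls into three groups.

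1. *Public announcements.* These can be eliminated at cost $2^{O(n)}$ by relativization. Lutz [15] proved an exponential lower bound. It was extended to $\mathsf{S5}$ with at least four agents in [11], and to one modality and one variable in [9].
2. *Static operators.* Exponential gaps are known between spatial modal languages, even with the universal modality in the target language [10], and for eliminating bi-implication over reflexive models [7].
3. *Quantification over updates.* A doubly exponential gap is known for refinement modal logic [8], whose operators range over all refinements of a model.

We know of no earlier superexponential gap for a dynamic epistemic logic whose operators each perform one explicitly given action. This paper proves such gaps, with matching upper bounds, for the three program-driven actions in Section 2 of [4].

1. *Addition and prioritized addition cost $2^{\Theta(n^2)}$* (Theorem 1). No choice of reduction axioms gives a translation of length $2^{O(n)}$.
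2. *Upgrade costs $2^{\Theta(n^2/\log n)}$* (Theorem 2). Measured in symbols, the action with the longest axioms is the cheapest of the three to eliminate.
3. *Basic evidence accounts for the difference.* Without the modality $\Box_0$, the cost of prioritized addition drops to that of upgrade (Corollary 1).

Several ingredients come from elsewhere. The first lower bound is a leaf-counting argument in the tradition of formula-size games [1,11]. The second rests on a rebalancing argument in the style of Spira [16] and of Gottlob's analysis of trees of NP queries [13]. Its hard property, the last bit of a lexicographic maximum, is familiar from Krentel [14]. Keeping track of subformulas together with the actions that precede them follows Lutz [15].

## 1 Relational Evidence Models and Actions

**The models.** We use the framework of [4]. For a preorder $P$, we write $P^<$ for its strict part, $P^\sim$ for its symmetric part, and $P[w]$ for $\{v\mid Pwv\}$. We also say that $w$ *sees* the states in $P[w]$.

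**Definition 1 (Models).** A *model* $M$ consists of a non-empty set $W$ of states, a non-empty family $\mathscr R$ of preorders on $W$, a priority preorder $\preceq$ on $\mathscr R$, a valuation, and an aggregated preorder $Ag_M$. In a *$\cap$-model*, $Ag_M=\bigcap\mathscr R$. In a *$\mathsf{lex}$-model*,
$$Ag_M\,wv\quad\text{iff}\quad\forall R'\in\mathscr R\ \big(R'wv\ \lor\ \exists R\in\mathscr R\,(R'\prec R\wedge R^<wv)\big).$$

In [4] it is also required that $W^2\in\mathscr R$, a condition that upgrade does not preserve. Our upper bounds do not need it, and the models in our lower bounds satisfy it.

Call $M$ *simple* if $\mathscr R=\{W^2,R\}$ with equal priorities. A simple model is both a $\cap$-model and a $\mathsf{lex}$-model, with $Ag_M=R$.

**The actions.** For preorders $P,R$, let
$$P\triangleright R:=P^<\cup(P^\sim\cap R)$$
be their lexicographic merge [2]. Each action takes a preorder $P$ as input and leaves the states and the valuation unchanged.

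| Action | Models | New family | New aggregated order |
|---|---|---|---|
| addition $+P$ | $\cap$ | $\mathscr R\cup\{P\}$ | $P\cap Ag_M$ |
| upgrade $\Uparrow P$ | $\cap$ | $\{P\triangleright R: R\in\mathscr R\}$ | $P\triangleright Ag_M$ |
| prioritized addition $\oplus P$ | $\mathsf{lex}$ | $\mathscr R\cup\{P\}$ | $P\triangleright Ag_M$ |

Prioritized addition puts $P$ strictly above all other evidence. If $P$ is already present, we take it to be moved there, as the reduction axioms of [4] presuppose. The last column follows by unfolding Definition 1.

**Syntax and semantics.** There is one dynamic language for each action.

**Definition 2 (Languages).** For $\bullet\in\{+,\Uparrow,\oplus\}$, the language $\mathscr L^\bullet$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_0\varphi\mid\Box\varphi\mid\forall\varphi\mid[\bullet\pi^*]\varphi,\qquad \pi::=A\mid{?\varphi}\mid\pi\cup\pi\mid\pi;\pi\mid\pi^*.$$
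Starred programs are *evidence programs*. A formula with no action is *static*.

The program $A$ denotes $W^2$, and the other constructs are read as in $\mathsf{PDL}$. At a state $w$:

- $\Box_0\varphi$ holds if $\varphi$ holds throughout $R[w]$ for some $R\in\mathscr R$;
- $\Box\varphi$ holds if $\varphi$ holds throughout $Ag_M[w]$;
- $\forall\varphi$ holds if $\varphi$ holds throughout $W$;
- $[\bullet\pi]\varphi$ holds if $\varphi$ holds at $w$ after the action $\bullet\llbracket\pi\rrbracket_M$.

The duals $\Diamond_0,\Diamond,\exists$ and the other connectives are abbreviations. In simple models, $\Box_0$ and $\Box$ coincide. When the model is clear, we identify a formula with its truth set.

**Definition 3 (Cost).** The *length* of an expression is the number of nodes in its syntax tree, programs included. Let $\mathrm{cost}_\bullet(n)$ be the least $N$ such that every formula of $\mathscr L^\bullet$ of length at most $n$ has a static equivalent of length at most $N$. Equivalence is over the class of models listed for $\bullet$ in the table.

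*Example 1.* We will often use the programs
$$\mathsf{up}(x):=\big((A;?x)\cup(?\neg x;A;?\neg x)\big)^*,\qquad \mathsf{eq}(x):=\big((?x;A;?x)\cup(?\neg x;A;?\neg x)\big)^*.$$
The first is the dichotomous order with the $x$-states on top. The second relates the states that agree on $x$. All three actions with input $\mathsf{eq}(x)$ intersect $Ag_M$ with this equivalence, which turns $\Diamond$ into a *ceteris paribus* modality in the sense of [5]:
$$[\bullet\,\mathsf{eq}(x)]\Diamond p\ \equiv\ \big(x\wedge\Diamond(x\wedge p)\big)\vee\big(\neg x\wedge\Diamond(\neg x\wedge p)\big).$$

**A short normal form.** The normal form in [4] has a disjunct for each sequence of indices. We need one with linearly many disjuncts, which also describes the strict part and the indifference classes. A program is *plain* if all its tests are variables. Let $\Delta$ be the identity relation. All proofs are in the appendix.

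**Lemma 1 (Normal form).** *Let $\pi$ be a plain evidence program of length $m$. There are formulas $X_j,Y_j,C_j$ $(1\le j\le m)$ and $X'_j,Y'_j$ $(1\le j\le 2m)$, of length $2^{O(m)}$ and with no modality other than $\forall$, such that in every model $P=\llbracket\pi\rrbracket$ satisfies:*

1. *$P=\Delta\cup\bigcup_j X_j\times Y_j$;*
2. *$P^<=\bigcup_j X'_j\times Y'_j$;*
3. *the $C_j$ are pairwise disjoint, each is empty or a $P^\sim$-class, and every class with more than one element is among them.*

## 2 The Cost of Addition and Prioritized Addition

**One modality at a time.** For a sequence $\mathbf c$ of actions, $[\mathbf c]$ denotes the corresponding string of dynamic modalities. A whole sequence can be moved past one static modality at exponential cost.

**Lemma 2.** *Let $\mathbf c$ be a sequence of actions of one kind, with plain programs of total length at most $m$, where $m\ge1$. Then $[\mathbf c]\Box p$ and $[\mathbf c]\Box_0p$ have static equivalents of length $2^{O(m)}$.*

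Using this once for each subformula gives the bound $2^{O(n^2)}$. For the two forms of addition, this is optimal.

**Theorem 1.** *Both $\mathrm{cost}_+(n)$ and $\mathrm{cost}_\oplus(n)$ are $2^{\Theta(n^2)}$. The lower bound holds over finite simple models, for formulas whose tests are literals. For $+$, dichotomous evidence suffices.*

The idea of the lower bound is as follows. After $\mathsf{eq}(x_1),\dots,\mathsf{eq}(x_n)$ are added, a $\Diamond$-step must preserve $n$ bits, so a static formula has to distinguish $2^n$ cases. The old evidence is still in the family, so a $\Diamond_0$-step can change these bits. Alternating the two modalities $n$ times forces $n$ nested case distinctions.

## 3 The Cost of Upgrade

**Many modalities at a time.** An upgrade modifies every piece of evidence, so the old orders survive only inside the indifference classes of the new one. This lets us move a sequence of upgrades past many modalities while paying for it only once.

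**Lemma 3.** *Let $\mathbf c$ be a sequence of upgrades with plain programs of total length at most $m$. Let $\psi$ be a static formula with at most $k$ distinct subformulas. Then $[\mathbf c]\psi$ has a static equivalent of length $2^{O(m+k^2)}$ over $\cap$-models.*

Lemmas 2 and 3 together will let us process about $\log n$ symbols of a formula at cost $2^{O(n)}$.

**Growing models.** The lower bound comes from watching a formula while new states are added to a model. A *chain* is a sequence $M_0,\dots,M_K$ of simple models in which each model is a submodel of the next and is closed in it under $R$-successors. For a state $w$ of $M_0$, a *change* of $\psi$ at $w$ is an index $T$ such that $\psi$ has different truth values at $w$ in $M_T$ and $M_{T+1}$.

**Lemma 4.** *Along any chain, a static formula with $s$ occurrences of $\forall$ has at most $s^2$ changes at each state of $M_0$.*

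We construct formulas of $\mathscr L^\Uparrow$ of length $O(n)$ with $2^{\Omega(n^2/\log n)}$ changes. They determine a number with about $n/\log n$ digits in base $2^n$, spending $O(\log n)$ symbols on each digit.

**Theorem 2.** *$\mathrm{cost}_\Uparrow(n)=2^{\Theta(n^2/\log n)}$. The lower bound holds over finite simple models, for formulas whose tests are literals, and it applies even to the number of occurrences of $\forall$.*

**Corollary 1.** *Over $\mathsf{lex}$-models, the cost of translating the $\Box_0$-free formulas of $\mathscr L^\oplus$ into static formulas is $2^{\Theta(n^2/\log n)}$.*

## 4 Conclusions and Future Work

We have determined the cost of eliminating each of the three actions, up to a constant factor in the exponent. The bounds concern equivalent formulas written as trees. If repeated subformulas are shared, the proof of Theorem 1 gives size $2^{O(n)}$ for all three actions. We leave three questions open.

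- *A fixed set of variables.* If variables are written in binary, our lower bounds become $2^{\Omega(N^2/\log^2N)}$ and $2^{\Omega(N^2/\log^3N)}$ for inputs of $N$ bits. These are still superexponential, but they do not match the upper bounds. Do the theorems hold with boundedly many variables?
- *Binary upgrades.* The lower bound in Theorem 2 uses evidence orders with incomparable states. What is the cost if every upgrade is dichotomous?
- *Addition without basic evidence.* The lower bound in Theorem 1 uses $\Box_0$. What is the cost for the $\Box_0$-free formulas of $\mathscr L^+$?

## PROOFS APPENDIX

The formulas constructed for Lemmas 1–3 use only constants and the variables of the given expressions.

### PROOF OF LEMMA 1

Read $\pi$ as a regular expression over the letters $A$ and $?p$, and take its position automaton [12]. Its positions are an initial position $0$ and the occurrences of letters in $\pi$. A transition into an occurrence reads that letter. As $\pi$ is starred, every transition available at $0$ is available at each accepting position. We have $Pwv$ iff some accepted word can be executed from $w$ to $v$, where $A$ moves to any state and $?p$ checks $p$ without moving.

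Let $J$ be the set of occurrences of $A$. For $i\in J\cup\{0\}$ and $j\in J$, choose Boolean formulas in disjunctive normal form as follows:

- $t_{ij}$ says that the automaton can get from $i$ to $j$ by reading zero or more true tests and then one $A$;
- $f_i$ says that it can get from $i$ to an accepting position by reading zero or more true tests.

Consider the graph on $J$ with an edge from $a$ to $b$ iff $\exists t_{ab}$ holds. Reachability of $i$ from $j$ is expressed by
$$\rho_{ji}:=\bigwedge_{S\subseteq J,\ j\in S,\ i\notin S}\ \ \bigvee_{a\in S,\ b\in J\setminus S}\exists t_{ab}.$$
Put $X_j:=t_{0j}$ and $Y_j:=\bigvee_{i\in J}(\rho_{ji}\wedge f_i)$, and pad the lists with $\bot$. An execution without $A$ does not move, and $\Delta\subseteq P$. Classifying the other executions by their first $A$ gives item 1.

*Claim.* Each $Y_j$ is closed under $P$-successors.

*Proof.* Let $v$ satisfy $\rho_{ji}\wedge f_i$, and let $(v,v')\in X_k\times Y_k$. Then $v$ satisfies $f_i\wedge t_{0k}$, and hence $t_{ik}$. So $k$ is reachable from $j$, and $v'\in Y_k\subseteq Y_j$. ∎

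Any two states of $X_j\cap Y_j$ are $P^\sim$-equivalent. Conversely, let $w\ne v$ be equivalent. Then $(w,v)\in X_j\times Y_j$ for some $j$, and $w\in X_j\cap Y_j$ by the Claim. Put
$$D_j:=Y_j\wedge\bigvee_i\big(X_i\wedge\exists(Y_i\wedge X_j\wedge Y_j)\big).$$
If $X_j\cap Y_j$ is empty, so is $D_j$. Otherwise the first conjunct defines the states seen from $X_j\cap Y_j$, and the second defines the states that see it. So $D_j$ is the class containing that set. The formulas $C_j:=D_j\wedge\bigwedge_{i<j}\neg D_i$ satisfy item 3.

Finally, a pair $(w,v)\in X_j\times Y_j$ lies in $P^\sim$ iff $w\in Y_j$ and $v\in D_j$. Hence $P^<$ is the union of the sets $(X_j\setminus Y_j)\times Y_j$ and $X_j\times(Y_j\setminus D_j)$, which gives item 2. All these formulas have length $2^{O(m)}$. ∎

### PROOF OF LEMMA 2

A plain program denotes the same relation before and after any action. Call a *type* a conjunction that decides all the formulas $X_j,Y_j$ of all the programs in $\mathbf c$. There are at most $4^m$ types, each of length $2^{O(m)}$.

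For $w\neq v$, the types of $w$ and $v$ determine whether $Pwv$ and whether $Pvw$, for every input $P$ in $\mathbf c$. By the table in Section 1 and induction on $\mathbf c$, these types select one of three cases. The pair $(w,v)$ is in the final aggregated order always, or never, or exactly when it is in the initial one.

For a type $\tau$ of $w$, let $F_\tau$ and $K_\tau$ be the disjunctions of the types of $v$ that give the first and the third case, respectively. All orders are reflexive, so
$$[\mathbf c]\Box p\ \equiv\ p\wedge\bigvee_\tau\big(\tau\wedge\forall(F_\tau\to p)\wedge\Box(K_\tau\to p)\big).$$
Upgrades transform each evidence order by the same rule. For them, the equivalence therefore also holds with $\Box_0$ on both sides. For $+$ and $\oplus$ we have
$$[\mathbf c]\Box_0p\ \equiv\ \Box_0p\vee\bigvee_{\pi\text{ in }\mathbf c}\Big(p\wedge\bigwedge_j\big(X^\pi_j\to\forall(Y^\pi_j\to p)\big)\Big),$$
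where $X^\pi_j,Y^\pi_j$ are the formulas of Lemma 1 for $\pi$. ∎

### PROOF OF THEOREM 1

**The upper bound.** This argument applies to all three actions. Let $\varphi\in\mathscr L^\bullet$ have length $n$, and let $\alpha$ range over the occurrences of subformulas of $\varphi$, including those inside tests. The *context* of $\alpha$ lists the actions in whose scope it lies, outermost first. Here the scope of the action in $[\bullet\pi]\alpha'$ is $\alpha'$ and does not include $\pi$.

Take a fresh variable $z_\alpha$ for each $\alpha$. Given a model $M$, interpret $z_\alpha$ by the truth set of $\alpha$ after its context has been performed on $M$. Let $\mathbf c(\alpha)$ be the context of $\alpha$ with each outermost test $?\alpha'$ replaced by $?z_{\alpha'}$. Its programs are plain and have total length at most $n$. They denote the same relations as the programs they replace.

Let $\delta_\alpha$ be $\alpha$ if $\alpha$ is a variable, and $z_{\alpha'}$ if $\alpha=[\bullet\pi]\alpha'$. Otherwise, let it be $\alpha$ with each immediate subformula $\alpha'$ replaced by $z_{\alpha'}$. Then, throughout $M$,
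$$z_\alpha\leftrightarrow[\mathbf c(\alpha)]\delta_\alpha.\tag{1}$$

We order the occurrences by a *schedule*. The schedule of $\alpha=[\bullet\pi]\alpha'$ consists of the schedules of the outermost tests of $\pi$, a step "open $\pi$", the schedule of $\alpha'$, a step "close $\pi$", and the step $\alpha$. The schedule of any other $\alpha$ consists of the schedules of its immediate subformulas, followed by the step $\alpha$. In the schedule of $\varphi$, the context of $\alpha$ consists of the programs open at step $\alpha$. Every fresh variable on the right of (1) belongs to an earlier step.

If $\delta_\alpha$ does not begin with $\Box$ or $\Box_0$, the actions in (1) can be dropped. Otherwise Lemma 2 applies. In both cases the right side has a static equivalent of length $2^{O(n)}$, chosen independently of $M$. Substitute these equivalents into one another in the order of the schedule. Each of the at most $n$ rounds multiplies the maximal length by $2^{O(n)}$. The formula obtained for $z_\varphi$ has length $2^{O(n^2)}$ and is equivalent to $\varphi$.

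**The lower bound.** We define a simple model $N$. Its states are $u^s_k$ and $v^s_k$, for $0\le k\le 2n$ and $s=(s_1,\dots,s_n)\in(\{0,1\}^n)^n$. We call $k$ the *layer*.

The variable $\ell_k$ holds exactly in layer $k$, and $p$ holds exactly at the states $u^s_0$. For $1\le j\le n$, the variables $x_1,\dots,x_n$ spell $s_j$ at the states with superscript $s$ in layers $2j-2$ and $2j-1$. They are false in layer $2n$. The relation $R$ consists of the following pairs.

- Every state sees itself and all states that are at least two layers lower.
- For $k\ge1$, both $u^s_k$ and $v^s_k$ see every $v^t_{k-1}$.
- For $k=2j-1$, both $u^s_k$ and $v^s_k$ see every $u^t_{k-1}$ with $t_j\ne s_j$.
- For $k\ge 1$, the state $u^s_k$ sees $u^s_{k-1}$.

The first clause makes $R$ a preorder. Apart from the loops, $u^s_k$ and $v^s_k$ have the same successors, except that only $u^s_k$ sees $u^s_{k-1}$.

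For $\bullet\in\{+,\oplus\}$, put $\theta_0:=p$ and
$$\theta_k:=\begin{cases}\Diamond(\ell_{k-1}\wedge\theta_{k-1})&k\text{ odd},\\ \Diamond_0(\ell_{k-1}\wedge\theta_{k-1})&k>0\text{ even},\end{cases}\qquad \varphi_n:=[\bullet\,\mathsf{eq}(x_1)]\cdots[\bullet\,\mathsf{eq}(x_n)]\,\theta_{2n}.$$
The length of $\varphi_n$ is $O(n)$.

*Claim.* After the $n$ actions, $\theta_k$ is true at every $u^s_k$ and false at every $v^s_k$.

*Proof.* This is clear for $k=0$. For $k\ge1$, by induction, $\ell_{k-1}\wedge\theta_{k-1}$ defines the set $Z$ of all states $u^t_{k-1}$.

Let $k$ be odd. The new aggregated order consists of the pairs in $R$ that agree on $x_1,\dots,x_n$. It contains $(u^s_k,u^s_{k-1})$. Every $R$-successor of $v^s_k$ in $Z$ disagrees with $v^s_k$ on some $x_i$.

Let $k$ be even. Then $\theta_k$ says that every evidence order leads into $Z$. All valuations of $x_1,\dots,x_n$ occur in $Z$, so $W^2$ and the added orders lead into $Z$ from every state. The remaining order $R$ does so from $u^s_k$ but not from $v^s_k$. ∎

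For $+$, the same proof works if each $\mathsf{eq}(x_i)$ is replaced by the two dichotomous orders $\mathsf{up}(x_i)$ and $\mathsf{up}(\neg x_i)$. The next claim completes the proof of the theorem.

*Claim.* A static formula $\psi$ that is true in $N$ at all $u^s_{2n}$ and false at all $v^s_{2n}$ has length at least $2^{n^2}$.

*Proof.* Replace $\Box_0$ by $\Box$, replace the outermost $\forall$-subformulas by their truth values in $N$, and push negations inward. This gives a formula built from literals and constants by $\wedge,\vee,\Box,\Diamond$. It has the same truth set in $N$ and no more leaves than $\psi$.

For each $s$ we trace a branch of this formula. We carry a number $k$ such that the current subformula is true at $u^s_k$ and false at $v^s_k$. Initially $k=2n$.

- At $\wedge$ or $\vee$, pass to a child with the same property.
- At $\Box\chi$, the formula $\chi$ holds throughout $R[u^s_k]$, which includes $R[v^s_k]\setminus\{v^s_k\}$. So it fails at $v^s_k$, and we keep $k$.
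- At $\Diamond\chi$, the formula $\chi$ fails throughout $R[v^s_k]$. If it holds at $u^s_k$, we keep $k$. Otherwise $k\geq1$, and $\chi$ holds at $u^s_{k-1}$ and fails at $v^s_{k-1}$. We then continue with $k-1$ and say that $s$ *descends from $k$* at this node.

At the leaf we have $k=0$, because $u^s_k$ and $v^s_k$ satisfy the same variables when $k>0$.

Suppose that $s$ and $t$ follow the same branch. Fix $j$ and let $k=2j-1$. Consider the first node $\Diamond\chi$ at which one of them, say $s$, descends from $k$. On arrival at this node, $t$ carries some $k'\ge k$. Now $\chi$ is true at $u^s_{k-1}$ and $\Diamond\chi$ is false at $v^t_{k'}$, so $v^t_{k'}$ does not see $u^s_{k-1}$. By the definition of $R$, this forces $k'=k$ and $t_j=s_j$.

As $j$ was arbitrary, $s=t$. So there are at least $2^{n^2}$ leaves. ∎

### PROOF OF LEMMA 3

We remove $\forall$, define a translation by recursion on the upgrades, and then bound its length.

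**Step 1: Removing $\forall$.** Let $\Gamma$ range over the sets of $\forall$-subformulas of $\psi$. Obtain $\theta^\Gamma$ from $\theta$ by replacing each outermost $\forall$-subformula by $\top$ if it is in $\Gamma$, and by $\bot$ otherwise. Then
$$\psi\ \equiv\ \bigvee_\Gamma\Big(\psi^\Gamma\wedge\bigwedge_{\forall\theta\in\Gamma}\forall(\theta^\Gamma)\wedge\bigwedge_{\forall\theta\notin\Gamma}\neg\forall(\theta^\Gamma)\Big),$$
where the conjunctions range over subformulas of $\psi$. Indeed, by induction on subformulas, the two conjunctions hold iff $\Gamma$ is the set of true $\forall$-subformulas.

The prefix $[\mathbf c]$ commutes with $\forall$ and the Boolean connectives. At the price of a factor $2^{O(k)}$, it therefore suffices to translate $[\mathbf c]\chi$ for $\forall$-free formulas $\chi$ of length $2^{O(k)}$ with $|H(\chi)|\le k$. Here $H(\chi)$ is the set of subformulas of $\chi$ that begin with $\Box$ or $\Box_0$.

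**Step 2: The recursion.** Let the programs of $\mathbf c$ be $\pi_1,\dots,\pi_r$ in order of execution, with lengths $m_1,\dots,m_r$. Let $M_i$ be the result of the first $i$ upgrades on a $\cap$-model $M$. Write $M_i|D$ for its restriction to a set $D$.

Let $\gamma$ be a conjunction containing one class formula $C_a$ from each of $\pi_{i+1},\dots,\pi_r$, interpreted in $M$. We define static formulas $F_i(\gamma,\chi)$ such that
$$\text{for all }w\in\gamma:\qquad M,w\models F_i(\gamma,\chi)\quad\text{iff}\quad M_i|\gamma,\,w\models\chi.\tag{2}$$
The required translation is then $F_r(\top,\chi)$. The recursion is on $i$ and, for fixed $i$, on $|H(\chi)|$.

The formula $F_0(\gamma,\chi)$ is the relativization of $\chi$ to $\gamma$. It is obtained by inserting "$\gamma\to$" after each box of $\chi$.

For $i\ge1$, let $P=\llbracket\pi_i\rrbracket$, take the formulas of Lemma 1 for $\pi_i$, and put $C_0:=\bigwedge_{a\ge1}\neg C_a$. For $\eta\in H(\chi)$ of the form $\Box\theta$ or $\Box_0\theta$, put
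$$B_\eta:=\bigvee_j\Big(X'_j\wedge\exists\big(\gamma\wedge Y'_j\wedge\neg F_i(\gamma,\theta)\big)\Big).$$
By induction, $B_\eta$ holds at $w$ iff $\theta$ fails in $M_i|\gamma$ at some state of $P^<[w]\cap\gamma$.

For $\sigma\subseteq H(\chi)$, let $B_\sigma:=\bigwedge_{\eta\in\sigma}B_\eta\wedge\bigwedge_{\eta\in H(\chi)\setminus\sigma}\neg B_\eta$. Obtain $\chi^\sigma$ from $\chi$ by replacing the outermost occurrences of members of $\sigma$ by $\bot$. Obtain $\overline{\chi^\sigma}$ by then erasing all remaining boxes. Define
$$F_i(\gamma,\chi):=\bigvee_{\sigma\subseteq H(\chi)}\Big(B_\sigma\wedge\Big(\big(C_0\wedge\overline{\chi^\sigma}\big)\vee\bigvee_{a=1}^{m_i}\big(C_a\wedge F_{i-1}(\gamma\wedge C_a,\chi^\sigma)\big)\Big)\Big).$$

To check (2), fix $w\in\gamma$. Let $D=P^\sim[w]\cap\gamma$ and $U=P^<[w]\cap\gamma$, and let $\sigma$ be the unique set for which $B_\sigma$ holds at $w$. If $R$ is an evidence order or the aggregated order of $M_{i-1}$, then for every $u\in D$,
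$$(P\triangleright R)[u]\cap\gamma=U\cup(R[u]\cap D).$$
The set $U$ depends on neither $u$ nor $R$. So in $M_i|\gamma$ the members of $\sigma$ are false throughout $D$. For the other members of $H(\chi)$, the set $U$ contains no counterexample, and only successors within $D$ matter. Induction on the subformulas $\theta$ of $\chi$ now gives, for all $u\in D$,
$$M_i|\gamma,\,u\models\theta\quad\text{iff}\quad M_{i-1}|D,\,u\models\theta^\sigma.$$
If $w\in C_a$ with $a\ge1$, then $D$ is defined by $\gamma\wedge C_a$, and we apply (2) for $i-1$. If $w\in C_0$, then $D=\{w\}$, and boxes can be erased in a one-state model. This proves (2).

**Step 3: The length.** Consider the tree of recursive calls, with one child for each occurrence of a call in the definition. Apart from its children, each call contributes $2^{O(m+k)}$ symbols.

A call $F_i(\gamma,\chi)$ with $i\geq 1$ has $m_i$ *direct* children, namely the calls $F_{i-1}(\gamma\wedge C_a,\chi)$ for $\sigma=\emptyset$. It has at most $K:=2^k(2k+1)m$ other children, and each of these has a strictly smaller value of $|H|$.

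A path from the root therefore has at most $k$ non-direct steps, and at most one direct step for each $i$. It is determined by its pattern of direct and non-direct steps and by the child chosen at each step. The number of calls is thus at most
$$2^{r+k+1}\cdot K^k\cdot\prod_i m_i=2^{O(m+k^2+k\log m)}.$$
Since $k\log m\le k^2+\log^2m$, the total length is $2^{O(m+k^2)}$. ∎

### PROOF OF LEMMA 4

The models are simple, so we may replace $\Box_0$ by $\Box$. The usual argument for generated submodels gives the following fact.

$(*)$ If the outermost $\forall$-subformulas of $\theta$ have the same truth values in $M_T$ and $M_{T+1}$, then $\theta$ has the same value in both models at every state of $M_T$.

We argue by induction on $s$. Call the number of occurrences of $\forall$ in a formula its *rank*, and let $\psi$ have rank $s$. The case $s=0$ follows from $(*)$, so let $s\ge1$. If the outermost $\forall$-subformulas of $\psi$ have ranks $s_i\le s/2$, then $(*)$ bounds the number of changes by $\sum s_i^2\le s^2$.

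Otherwise, choose an innermost occurrence $\eta=\forall\theta$ of rank greater than $s/2$. The outermost occurrences of $\forall$-subformulas in $\theta$ have ranks $s_1,\dots,s_h\le s/2$. By $(*)$, a counterexample to $\theta$ persists unless one of these subformulas changes. So $\eta$ goes from false to true at most $\sum_{i\ge1}s_i^2$ times, and it has at most $2\sum_{i\ge1}s_i^2+1$ changes.

Replacing this occurrence of $\eta$ by $\top$ or by $\bot$ gives two formulas of rank $s_0<s/2$, where $s_0+s_1+\dots+s_h=s-1$. A change of $\psi$ is a change of $\eta$ or of one of these two formulas. The number of changes is therefore at most
$$2\sum_{i=0}^h s_i^2+1\le s(s-1)+1\le s^2.\qquad∎$$

### PROOF OF THEOREM 2

**The upper bound.** Let $\varphi\in\mathscr L^\Uparrow$ have length $n$. We use the schedule and the equivalences (1) from the proof of Theorem 1. Give each subformula step weight $1$. Give the steps that open and close a program the length of its plain version as their weight. The total weight is at most $3n$.

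Let $\lambda\ge1$, and cut the schedule greedily into consecutive blocks. Each block either has weight at most $\lambda$ or consists of a single heavier step, which opens or closes a program. Any two adjacent blocks together weigh more than $\lambda$, so there are at most $6n/\lambda+1$ blocks.

Fix a block of weight at most $\lambda$. Let $\mathbf c$ be the sequence of upgrades, in their plain versions, that are opened before the block and closed after it. Scopes are nested, so for each $\alpha$ in the block we can write $\mathbf c(\alpha)=\mathbf c\,\mathbf d(\alpha)$. Every program of $\mathbf d(\alpha)$ is opened or closed within the block. These programs therefore have total length at most $\lambda$.

By Lemma 2, $[\mathbf d(\alpha)]\delta_\alpha$ has a static equivalent $\delta'_\alpha$ of length $2^{O(\lambda)}$. By (1), $z_\alpha\leftrightarrow\delta'_\alpha$ holds throughout the model obtained from $M$ by performing $\mathbf c$. This model is the same for all $\alpha$ in the block, so we can substitute the formulas $\delta'_\alpha$ of the block into one another. We obtain static formulas $\psi_\alpha$ such that, throughout $M$,
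$$z_\alpha\leftrightarrow[\mathbf c]\psi_\alpha,$$
and every fresh variable on the right belongs to an earlier block.

Each subformula of $\psi_\alpha$ is the result of applying one and the same substitution to a subformula of some $\delta'_{\alpha'}$ in the block. So $\psi_\alpha$ has at most $\lambda\cdot2^{O(\lambda)}$ distinct subformulas.

Take $\lambda=\lfloor\varepsilon\log n\rfloor$, with $\varepsilon>0$ small enough that this number is at most $\sqrt n$ for large $n$. By Lemma 3, $[\mathbf c]\psi_\alpha$ has a static equivalent of length $2^{O(n)}$. Substituting block by block multiplies the maximal length by $2^{O(n)}$ for each of the $O(n/\log n)$ blocks. This gives a static equivalent of $\varphi$ of length $2^{O(n^2/\log n)}$.

**The lower bound.** Fix $n\ge2$ and $L=\lceil n/\log n\rceil$. We read binary strings as numbers, most significant bit first, and call a group of $n$ bits a *digit*. For $T\in\{0,1\}^{nL}$, let $T[j]$ be the string of its first $j$ digits and let $T_j$ be its $j$th digit. A *query* is a pair in $Q=\{1,\dots,nL\}\times\{0,1\}$. A string $u$ *fits* $(i,e)$ if it has an $i$th bit $u(i)$ and $u(i)=e$.

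We build a chain of models $M_T$ and a formula that reads off the last bit of $T$.

**Step 1: The models.** Each state has a *level* in $\{1,\dots,L+1\}$, a *digit*, and an *address* $\vec q=(q_1,\dots,q_L)\in Q^L$. There is one *root*, of level $L+1$, with $q_L=(nL,1)$. Its digit and its other queries are fixed arbitrarily. For each $j\le L$ and each address $\vec q$, there are the following states of level $j$.

- For each digit $t$, a *gate* and a *token*, with digit $t$ and address $\vec q$.
- For each $u\in\{0,1\}^{nj}$ that fits $q_j$, a *positive record* for $u$. Its address is $\vec q$ and its digit is the last digit of $u$.
- For each $u\in\{0,1\}^{nj}$ with last digit $t>0$, a *negative record* for $u$. Its address is $\vec q$ and its digit is $t-1$.
- For each of these records, say for $u$, and each $1\le i\le n(j-1)$, a *probe* belonging to that record. It has the record's digit and address, except for the entry $q_{j-1}$. This entry is $(i,u(i))$ if the record is positive and $(i,1-u(i))$ if it is negative.

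The preorder $R$ consists of the loops and the pairs leading from a record to its own probes. The valuation is as follows.

- A list $\mathbf x$ of $n$ variables encodes the digit. A list $\mathbf q_j$ of $\lceil\log_2(2nL)\rceil$ variables encodes $q_j$.
- $h_j$ holds at the states of level at most $j$.
- $\mathit{gate}$ holds at gates and at the root, and $\mathit{tok}$ holds at tokens.
- $\mathit{pos}$ holds at positive records and their probes, and $\mathit{neg}$ at negative records and their probes.
- $g_j,a_j,b_j,c_j$ hold only at level $j$. There, $g_j$ marks gates, $a_j$ marks tokens and negative records, $b_j$ marks positive records and probes of negative records, and $c_j$ marks all probes.

The simple model $M_T$ contains the root, all gates and all tokens. It contains a record for $u$ of level $j$, together with its probes, iff $u\le T[j]$. Each $T[j]$ is non-decreasing in $T$, so $M_0,\dots,M_{2^{nL}-1}$ is a chain of finite models.

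**Step 2: The formula.** For a list $\mathbf y$ of variables, let $[\Uparrow\mathsf{eq}(\mathbf y)]$ abbreviate the successive upgrades with $\mathsf{eq}(y)$ for $y$ in $\mathbf y$. Put
$$\pi_0:=\big((?\mathit{gate};A;?\neg\mathit{gate})\cup(?\mathit{tok};A;?\mathit{pos})\cup(?\mathit{pos};A;?\mathit{pos})\cup(?\mathit{neg};A;?\mathit{neg})\big)^*,$$
$$\beta_0:=\top,\qquad\beta_j:=[\Uparrow\mathsf{eq}(\mathbf q_j)]\,\Diamond\Big(g_j\wedge\Box\big(a_j\to\Diamond(b_j\wedge\Box(c_j\to\beta_{j-1}))\big)\Big),$$
$$\xi_n:=[\Uparrow\pi_0]\,[\Uparrow\mathsf{eq}(\mathbf x)]\,[\Uparrow\mathsf{up}(h_1)]\cdots[\Uparrow\mathsf{up}(h_L)]\,\beta_L.$$
The formula $\beta_{j-1}$ occurs only once in $\beta_j$, so $\xi_n$ has length $O(n+L\log(nL))=O(n)$.

The first upgrade in $\xi_n$ turns the aggregated order $R$ into
$$R':=R\cup(\mathit{gate}\times\neg\mathit{gate})\cup(\mathit{tok}\times\mathit{pos}).$$
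The next $n$ upgrades restrict it to pairs with equal digits. Each $\mathsf{up}(h_j)$ is indifferent between states of the same level. For states of different levels, at least one $\mathsf{up}(h_j)$ is strict, and every strict one prefers the smaller level.

Let $M_T^{L+1}$ be the result of all these upgrades. Let $M_T^j$ be the result of upgrading $M_T^{j+1}$ with $\mathsf{eq}(\mathbf q_j)$. In the aggregated order of $M_T^j$, a state $w$ sees $v$ iff they agree on $q_j,\dots,q_L$ and one of the following holds:

- the level of $v$ is smaller than that of $w$;
- they have the same level and the same digit, and $R'wv$.

**Step 3: Reading the digits.**

*Claim.* Let $1\le j\le L$ and let $w$ be a state of $M_T$ of level $j+1$. Then $M_T^{j+1},w\models\beta_j$ iff $T[j]$ fits the query $q_j$ of $w$.

*Proof.* We use induction on $j$ and work in $M^j_T$. Put $\kappa:=b_j\wedge\Box(c_j\to\beta_{j-1})$. Call a record for $u$ of level $j$ *current* if $u$ extends $T[j-1]$.

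Within level $j$, a record sees only itself and its own probes, and a probe sees only itself. By the induction hypothesis, a probe satisfies $\beta_{j-1}$ iff $T[j-1]$ fits its query $q_{j-1}$. Hence:

- a positive record satisfies $\kappa$ iff all its probes satisfy $\beta_{j-1}$, that is, iff it is current;
- a negative record satisfies $\Diamond\kappa$ iff one of its probes satisfies $\beta_{j-1}$, that is, iff it is not current.

Both statements also hold for $j=1$, where there are no probes and every record is current.

Now take a gate of level $j$ with digit $t$ and address $\vec q$. The $a_j$-states it sees are the tokens and negative records of level $j$ that have digit $t$ and agree with it on $q_j,\dots,q_L$. There is at least one such token. The $b_j$-states seen by such a token are the positive records with this level, this digit and these queries.

A current positive record with digit $t$ is a record for the string $T[j-1]\,t$. So the tokens satisfy $\Diamond\kappa$ iff $t\le T_j$ and $T[j-1]\,t$ fits $q_j$.

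A current negative record with digit $t$ is a record for $T[j-1]$ followed by the digit $t+1$. Such records are present iff $t+1\le T_j$. So the negative records seen by the gate all satisfy $\Diamond\kappa$ iff $t\ge T_j$.

The gate therefore satisfies $\Box(a_j\to\Diamond\kappa)$ iff $t=T_j$ and $T[j]$ fits $q_j$. Finally, $w$ sees exactly those gates of level $j$ that agree with it on $q_j,\dots,q_L$, and every digit occurs among them. ∎

Applied to the root, the Claim shows that $\xi_n$ holds there in $M_T$ iff $T$ is odd. So $\xi_n$ has $2^{nL}-1$ changes along the chain. By Lemma 4, every static equivalent of $\xi_n$ has at least
$$\sqrt{2^{nL}-1}=2^{\Omega(n^2/\log n)}$$
occurrences of $\forall$. Since $\xi_n$ has length $O(n)$, the theorem follows. ∎

### PROOF OF COROLLARY 1

Let $\varphi\in\mathscr L^\oplus$ be $\Box_0$-free, and obtain $\varphi'$ by writing $\Uparrow$ for $\oplus$. For a $\mathsf{lex}$-model $M$, let $M'$ be the simple model with the same states and valuation and with $R=Ag_M$. The two actions have the same effect on the aggregated order. By induction, $\varphi$ has the same truth set in $M$ as $\varphi'$ has in $M'$.

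Take a static equivalent of $\varphi'$ from Theorem 2 and replace $\Box_0$ by $\Box$ in it. The result is still equivalent to $\varphi'$ on simple models, and it has the same truth set in $M$ and $M'$. This gives the upper bound.

For the lower bound, the formulas $\xi_n$ are $\Box_0$-free and the models $M_T$ are simple. So the same argument applies with $\oplus$ in place of $\Uparrow$. ∎
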